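# MERGING OF OPINIONS BY A COVERING ARGUMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

Two probability measures are updated along refining finite or countable partitions that generate all events. We give a short, self-contained proof of the Blackwell–Dubins theorem in this setting, in the form due to Kalai and Lehrer: if the true measure is absolutely continuous with respect to the believed one, the posteriors merge almost surely. The proof uses the Cauchy–Schwarz inequality and the first Borel–Cantelli lemma, and no densities, martingales or laws of large numbers. Kalai and Lehrer's converses are proved as well, under their assumption that the believed measure gives positive probability to every observation of positive true probability.

## 1. Introduction and Conventions

Suppose that the state of nature is drawn according to $\mu$, while an observer believes that it is drawn according to $\tilde\mu$. If $\mu$ is absolutely continuous with respect to $\tilde\mu$ and the observer's information grows to completeness, her posterior approaches the true one, uniformly over events and with $\mu$-probability one. This is the theorem of Blackwell and Dubins (1962). Kalai and Lehrer (1994), motivated by learning in repeated games, studied the case where information is given by finite or countable partitions. They expressed the conclusion through ratios of probabilities. They also showed that, when Bayesian updating is almost surely possible, absolute continuity is necessary for merging in one information sequence and for weak merging in all of them.

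The usual proofs are brief because of what they quote. They obtain a density from the Radon–Nikodym theorem and apply martingale convergence to its conditional expectations. A further step makes the convergence uniform over events: a dominated convergence theorem for varying $\sigma$-fields in Blackwell and Dubins, and a separate lemma in Kalai and Lehrer. Miller and Sanchirico (1999) take another route. They turn continued disagreement into a sequence of uncorrelated bets, whose long-run average each side is sure to win.

Section 2 replaces this machinery by one observation. Give each partition cell $C$ the weight $\sqrt{\mu(C)\tilde\mu(C)}$. Subdividing a cell never increases the total weight, and a cell on which the posteriors differ by a fixed amount can be subdivided so as to lose a fixed fraction of it. The set where such disagreement recurs forever therefore has covers of geometrically small weight, and absolute continuity makes it null. Section 3 derives both converses from one short argument.

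The ingredients have a history. The plan of deriving a failure of absolute continuity from lasting disagreement is Miller and Sanchirico's. The weight is the Hellinger affinity, whose multiplicative decay was used by Kakutani (1948) for product measures and by Kabanov, Liptser and Shiryaev (1977) for dependent observations. The closest calculation is that of Vovk (2009, Theorem 1a), who shows that if the squared Hellinger distances between one-step forecasts have an infinite sum, one of two bettors becomes infinitely rich. The sets $U_k$ and $V_k$ below play the part of his bettors. Approximation by finite-horizon events is standard, and is applied to merging by Pomatto, Al-Najjar and Sandroni (2014). What is offered here is the covering argument, which gives the almost sure, infinite-horizon statement without constructing any stochastic process.

We work in exactly the setting of Kalai and Lehrer. We do not treat the uncountable observation spaces allowed by Blackwell and Dubins, nor Kalai and Lehrer's separate criterion for strong merging.

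Throughout, $\mu$ and $\tilde\mu$ are probability measures on $(\Omega,\mathcal B)$, and members of $\mathcal B$ are called events. We write $\mu\ll\tilde\mu$ if every $\tilde\mu$-null event is $\mu$-null. Unless another measure is named, "almost surely" refers to $\mu$.

## 2. Blackwell and Dubins by Coverings

The first two definitions are those of Kalai and Lehrer.

**Definition 1:** An *information sequence* is a sequence $\{\mathcal P_t\}_{t\ge1}$ of finite or countable partitions of $\Omega$ into events, such that

1. each partition refines the preceding one;
2. the partitions together generate $\mathcal B$;
3. $\tilde\mu(C)>0$ whenever $C\in\mathcal P_t$ and $\mu(C)>0$.

Elements of the partitions are called *cells*. We write $P_t(\omega)$ for the element of $\mathcal P_t$ containing $\omega$, and $\mathcal F_t$ for the collection of unions of elements of $\mathcal P_t$. Two cells are either nested or disjoint, and each cell lies in only finitely many others. There are countably many cells, so almost surely both $\mu(\cdot|P_t(\omega))$ and $\tilde\mu(\cdot|P_t(\omega))$ are defined for all $t$.

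Condition 2 is used only through the following fact.

**(A)** *If $\nu$ is a finite measure, $A$ is an event and $\eta>0$, then for every large $s$ there is $B\in\mathcal F_s$ with $\nu(A\triangle B)<\eta$.*

Indeed, the events that can be so approximated for every $\eta$ include the cells, and are closed under complements and finite unions. They are closed under countable unions too, since such a union differs arbitrarily little in measure from a finite subunion. Hence they make up all of $\mathcal B$.

**Definition 2:** For probability measures $\alpha$ and $\beta$, say that $\beta$ is *$\varepsilon$-close* to $\alpha$ if there is an event $Q$, with $\alpha(Q)\ge1-\varepsilon$ and $\beta(Q)\ge 1-\varepsilon$, such that every event $A\subseteq Q$ satisfies

$$(1-\varepsilon)\beta(A)\le\alpha(A)\le(1+\varepsilon)\beta(A).\tag{1}$$

Say that $\tilde\mu$ *merges* to $\mu$ in $\{\mathcal P_t\}$ if almost surely, for every $\varepsilon>0$, the posterior $\tilde\mu(\cdot|P_t(\omega))$ is $\varepsilon$-close to $\mu(\cdot|P_t(\omega))$ for all large $t$.

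The covering argument first gives merging in the norm used by Blackwell and Dubins.

**Proposition 1:** *Let $\{\mathcal P_t\}$ be an information sequence and let $\mu\ll\tilde\mu$. Then almost surely*

$$\sup_{A\in\mathcal B}\big|\mu(A|P_t(\omega))-\tilde\mu(A|P_t(\omega))\big|\to0 .$$

**Proof:** Define the *weight* of an event by $w(E)=\sqrt{\mu(E)\tilde\mu(E)}$. By the Cauchy–Schwarz inequality,

$$\sum_i w(E_i)\le w(E)\quad\text{for disjoint events }E_i\subseteq E.\tag{2}$$

Fix $0<\delta<1$ and put $\rho=1-\delta^2/8$. Call a cell $C$ *disputed* if $w(C)>0$ and $|\mu(A|C)-\tilde\mu(A|C)|>\delta$ for some event $A$. Let $G$ be the event that $P_t(\omega)$ is disputed for infinitely many $t$. It suffices to prove that $\mu(G)=0$, and then to let $\delta$ run through $1/2,1/3,\dots$.

*Step 1: A disputed cell $C$ can be partitioned into cells of total weight at most $\rho\,w(C)$.*

The inequality defining a dispute is strict. So by (A), applied to $\mu+\tilde\mu$, we may take $A$ in some $\mathcal F_s$ that also contains $C$. Put $p=\mu(A|C)$ and $q=\tilde\mu(A|C)$. Then $|\sqrt p-\sqrt q|\ge|p-q|/2>\delta/2$. The inequality of arithmetic and geometric means gives

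$$\frac{w(C\cap A)+w(C\setminus A)}{w(C)}=\sqrt{pq}+\sqrt{(1-p)(1-q)}\le\sqrt{pq}+1-\frac{p+q}2=1-\frac{(\sqrt p-\sqrt q)^2}{2}\le\rho .$$

Now divide $C\cap A$ and $C\setminus A$ into elements of $\mathcal P_s$, and use (2).

*Step 2: For every $k\ge0$, the event $G$ has a cover by cells of total weight at most $\rho^k$.*

For $k=0$ take $\mathcal P_1$. Given a cover for $k$, replace each of its cells $C$ by the maximal disputed cells contained in $C$. These cover $G\cap C$, by the definition of $G$. They are disjoint, so by (2) the total weight does not increase. Partitioning each of them as in Step 1 gives a cover for $k+1$.

*Step 3: $\mu(G)=0$.*

In the $k$-th cover, let $U_k$ be the union of the cells with $\mu(C)\le\tilde\mu(C)$, and let $V_k$ be the union of the others. Since $\min\{\mu(C),\tilde\mu(C)\}\le w(C)$,

$$\mu(U_k)\le\rho^k,\qquad\tilde\mu(V_k)\le\rho^k .$$

Every point of $G$ lies in infinitely many $U_k$ or in infinitely many $V_k$. By the Borel–Cantelli lemma, the points of the first kind form a $\mu$-null set, and those of the second kind form a $\tilde\mu$-null set. As $\mu\ll\tilde\mu$, both sets are $\mu$-null. //

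**Remark 1:** Absolute continuity was needed only in the last sentence. For arbitrary $\mu$ and $\tilde\mu$, the same proof shows that the posteriors approach each other in norm outside the union of a $\mu$-null set and a $\tilde\mu$-null set. Hutter (2009, Lemma 3) deduces an extension of this kind from the Blackwell–Dubins theorem.

**Remark 2:** Lévy's zero-one law for these partitions is a consequence of Proposition 1 rather than an input to it. If $\tilde\mu(E)>0$, take $\mu=\tilde\mu(\cdot|E)$ and $A=E$. This gives $\tilde\mu(E|P_t(\omega))\to1$ for $\tilde\mu$-almost every $\omega\in E$.

**Theorem 1** (Blackwell and Dubins, 1962; Kalai and Lehrer, 1994, Theorem 1): *If $\mu\ll\tilde\mu$, then $\tilde\mu$ merges to $\mu$ in every information sequence.*

The theorem is immediate from Proposition 1 and part (i) of the next lemma, applied to the two posteriors. The lemma is a version of Kalai and Lehrer's Proposition 2, which they prove through the Lebesgue decomposition and the Radon–Nikodym theorem. Neither is needed.

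**Lemma 1:** *Let $\alpha$ and $\beta$ be probability measures, and let $0<\varepsilon\le1$.*

*(i) If $|\alpha(A)-\beta(A)|\le\varepsilon^2/3$ for all events $A$, then $\beta$ is $\varepsilon$-close to $\alpha$.*

*(ii) If $\beta$ is $\varepsilon$-close to $\alpha$, then $|\alpha(A)-\beta(A)|\le2\varepsilon$ for all events $A$.*

**Proof:** (i) Take a maximal family of disjoint events that violate (1). It is countable, since each member has positive $(\alpha+\beta)$-measure. Let $U$ be the union of the members violating the right inequality, and $V$ the union of those violating the left one. By maximality, (1) holds for all events inside $Q=\Omega\setminus(U\cup V)$. Summing over the members,

$$\varepsilon\beta(U)\le\alpha(U)-\beta(U)\le\varepsilon^2/3,\qquad\varepsilon\beta(V)\le\beta(V)-\alpha(V)\le\varepsilon^2/3 .$$

Hence $\beta(Q^c)\le2\varepsilon/3$ and $\alpha(Q^c)\le2\varepsilon/3+\varepsilon^2/3\le\varepsilon$.

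(ii) The two measures differ by at most $\varepsilon$ on $A\cap Q$, and each gives $A\setminus Q$ a value in $[0,\varepsilon]$. //

## 3. Weak Merging and the Converses

Weak merging asks for accurate forecasts only a bounded number of periods ahead.

**Definition 3:** Say that $\tilde\mu$ *weakly merges* to $\mu$ in the information sequence $\{\mathcal P_t\}$ if almost surely, for every $k\ge1$,

$$\sup_{A\in\mathcal F_{t+k}}\big|\mu(A|P_t(\omega))-\tilde\mu(A|P_t(\omega))\big|\to0\quad\text{as }t\to\infty .$$

Every subsequence of an information sequence is again an information sequence. By Lemma 1(ii), merging in a sequence implies weak merging in all of its subsequences. One proposition therefore serves for both converses.

**Proposition 2:** *If $\tilde\mu$ weakly merges to $\mu$ in every subsequence of some information sequence $\{\mathcal P_t\}$, then $\mu\ll\tilde\mu$.*

**Proof:** Let $\tilde\mu(N)=0$. By condition 3 of Definition 1, the formula

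$$\nu_t(A)=\sum_{C\in\mathcal P_t,\ \mu(C)>0}\mu(C)\,\tilde\mu(A|C)$$

defines a probability measure, and $\nu_t(N)=0$. Put $t_1=1$. Given $t_n$, use (A) to choose $t_{n+1}>t_n$ and $A_n\in\mathcal F_{t_{n+1}}$ with $(\mu+\nu_{t_n})(A_n\triangle N)<1/n$. Then

$$\mu(A_n)-\nu_{t_n}(A_n)\to\mu(N).$$

The left side is the $\mu$-expectation of $\mu(A_n|P_{t_n}(\omega))-\tilde\mu(A_n|P_{t_n}(\omega))$. This difference is at most 1 in absolute value, and it tends to zero almost surely by weak merging in $\{\mathcal P_{t_n}\}$ with $k=1$. By bounded convergence, $\mu(N)=0$. //

**Theorem 2** (Kalai and Lehrer, 1994): *Suppose that an information sequence exists. The following are equivalent:*

*(a) $\mu\ll\tilde\mu$;*

*(b) $\tilde\mu$ merges to $\mu$ in every information sequence;*

*(c) $\tilde\mu$ merges to $\mu$ in some information sequence;*

*(d) $\tilde\mu$ weakly merges to $\mu$ in every information sequence.*

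**Proof:** By Theorem 1, (a) implies (b). Plainly (b) implies (c), and by Lemma 1(ii) it implies (d). Each of (c) and (d) gives the hypothesis of Proposition 2, and hence (a). //

**Remark 3:** If there is no information sequence, (b) and (d) both hold vacuously. Their equivalence, which is the theorem of Kalai and Lehrer's Section 3, thus needs no existence assumption.
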